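# A SHORT PROOF OF THE IUSEM–SOLODOV THEOREM ON NEWTON-TYPE METHODS WITH GENERALIZED DISTANCES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Iusem and Solodov introduced two Newton-type methods for minimizing a twice continuously differentiable function $f$ over a closed convex set, in which a boundary coercive Bregman distance keeps the iterates interior. One uses an Armijo search and the other a curvilinear search. Suppose that the iterates and the regularization parameters are bounded and, for the Armijo method, that the distance is quasiconvex in its second argument. Their main theorem states that for each feasible $z$ some accumulation point $\bar x$ satisfies $\langle\nabla f(\bar x),z-\bar x\rangle\ge0$, and that all accumulation points are solutions if $f$ is convex. We give a short, self-contained proof. It needs no limiting line search, no continuity of the subproblem solution in its data, and no lower bound on the Armijo stepsize. Under the corresponding assumptions, it also covers bounded positive definite substitutes for the Hessian and inexact curvilinear searches.

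**Key words.** Bregman distances, interior point methods, Newton method, line search, convergence analysis

**AMS subject classifications.** 90C25, 90C30

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in C} f(x), \tag{1.1}$$

in which $f:\Re^n\to\Re$ is of class $C^2$ and $C\subset\Re^n$ is a closed convex set whose interior $C^0$ is not empty.

Generalized proximal methods [5, 6] remove the constraint by adding to $f$ a Bregman distance $D_g(\cdot,x^i)$ whose gradient blows up at the boundary of $C$. Iusem [10] linearized $f$ in this scheme. Iusem and Solodov [11] used a quadratic model instead, which leads to the subproblem

$$\min_{y\in C}\ \mu\langle\nabla f(x^i),y-x^i\rangle+\frac{\mu}{2}\langle H_i(y-x^i),y-x^i\rangle+D_g(y,x^i), \tag{1.2}$$

with $H_i=\nabla^2f(x^i)+\nu_iI$ positive definite. They enforce descent either by an Armijo search [1] toward the solution of (1.2), or by a search along the curve that this solution traces as $\mu$ varies.

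Their main result is [11, Theorem 4.2]. It concerns bounded sequences $\{x^i\}$ and $\{\nu_i\}$, and for the Armijo search it requires $D_g$ to be quasiconvex in its second argument. It asserts that for each $z\in C$ some accumulation point $\bar x$ satisfies $\langle\nabla f(\bar x),z-\bar x\rangle\ge0$. For convex $f$, it follows that all accumulation points solve (1.1).

The proof in [11] is the only one known to us. Later analyses treat related methods under other hypotheses. Auslender and Teboulle [2] and Li, Riofrío and Cevher [12] study the linearized step for convex $f$, under Lipschitz or local relative smoothness conditions. Ochs, Fadili and Brox [13] combine general models with an Armijo search; their Theorem 22 assumes that the slope of the objective tends to zero along the subsequence considered. Chen, Fan and So [7] obtain convergence of the whole sequence for Bregman proximal methods, with separable $g$ and a property of Kurdyka–Łojasiewicz type.

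Our main simplification concerns the curvilinear search. In [11], a limiting search problem is set up at an accumulation point, and its minimizer is transferred back to the iterates by continuity. We use only the sign of one derivative at the step actually taken. Near a nonstationary interior point, a short step would end while the search function is still decreasing, so the search cannot have stopped there. We also run the boundary argument by contradiction with a single test point $z$, which removes both of its case distinctions.

The ingredients are classical. Conditions on the slope at the accepted step go back to Curry [8] and Wolfe [15], and applying the mean value theorem to a rejected Armijo step is a textbook device [3, Section 1.2]. From [11] we retain the order of the steps and the idea of monitoring $D_g(z,x^i)$ through the three-point identity, quasiconvexity and boundary coercivity. No result of [11] is assumed.

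Section 2 proves the two facts about Bregman distances that we need. Section 3 describes the algorithms, and Section 4 gives the proof and two by-products. Section 5 compares the argument with earlier ones.

## 2 Bregman Functions

For $g:C\to\Re$ differentiable on $C^0$, the associated distance [4] is

$$D_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle,\qquad x\in C,\ y\in C^0. \tag{2.1}$$

In [11], $g$ is a *boundary coercive Bregman function*, a notion defined by six conditions B1–B6. We assume throughout the following four, and keep their labels.

**B1.** On $C^0$, the function $g$ is of class $C^2$ and has a positive definite Hessian.

**B2.** On $C$, the function $g$ is continuous and strictly convex.

**B5.** For a bounded sequence $\{x^k\}\subset C$ and a convergent sequence $\{y^k\}\subset C^0$, the relation $D_g(x^k,y^k)\to0$ forces $\{x^k\}$ to converge to the limit of $\{y^k\}$.

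**B6.** $\langle\nabla g(x^k),z-x^k\rangle\to-\infty$ whenever $z\in C^0$ and $\{x^k\}\subset C^0$ tends to a boundary point of $C$.

By strict convexity, $D_g(x,y)\ge0$, with equality only for $x=y$. Differentiating (2.1) gives $\nabla_yD_g(x,y)=\nabla^2g(y)(y-x)$.

**Lemma 2.1** *Let $z\in C^0$.*

1. *For $x,y\in C^0$ we have $D_g(z,y)-D_g(z,x)\le\langle\nabla g(x)-\nabla g(y),z-y\rangle$.*
2. *If $\{x^k\}\subset C^0$ and $\{D_g(z,x^k)\}$ is bounded, then all accumulation points of $\{x^k\}$ lie in $C^0$.*

**Proof.** By (2.1), the right side of the inequality exceeds the left side by $D_g(y,x)\ge0$; this is the three-point identity of [6]. For the second assertion, suppose that a subsequence tends to a boundary point. Along it $g(x^k)$ converges by B2, so (2.1) and B6 give $D_g(z,x^k)\to\infty$. ∎

## 3 Statement of Algorithms

Let $x^i\in C^0$, and let $\nu_i\ge0$ make $H_i:=\nabla^2f(x^i)+\nu_iI$ positive definite. For $\mu\ge0$, denote the solution of (1.2) by $h_i(\mu)$. Clearly $h_i(0)=x^i$. For $\mu>0$, the solution exists and is unique because the objective is continuous and strongly convex on $C$.

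The solution $y=h_i(\mu)$ is interior, for the usual reason (cf. [14, Section 26]). The points $w_t=y+t(x^i-y)$, $0<t<1$, lie in $C^0$, and the derivative in $t$ of the objective at $w_t$ is

$$(1-t)^{-1}\langle\nabla g(w_t),x^i-w_t\rangle+O(1).$$

If $y$ were on the boundary, this would tend to $-\infty$ as $t\downarrow0$ by B6, contradicting minimality. By strict convexity, $h_i(\mu)$ is therefore the only solution $y\in C^0$ of

$$\nabla g(x^i)-\nabla g(y)=\mu\big(\nabla f(x^i)+H_i(y-x^i)\big). \tag{3.1}$$

Since $\nabla^2g(y)+\mu H_i$ is positive definite, the implicit function theorem shows that $h_i$ is continuously differentiable on $[0,\infty)$.

Each algorithm selects a parameter $\mu_i$. We write

$$y^i:=h_i(\mu_i),\qquad d^i:=y^i-x^i,\qquad v^i:=\nabla f(x^i)+H_id^i.$$

At $\mu=\mu_i$, equation (3.1) and its derivative with respect to $\mu$ read

$$\nabla g(x^i)-\nabla g(y^i)=\mu_iv^i, \tag{3.2}$$

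$$h_i'(\mu_i)=-\big(\nabla^2g(y^i)+\mu_iH_i\big)^{-1}v^i. \tag{3.3}$$

The two methods of [11] start from any $x^0\in C^0$ and remain in $C^0$. We omit their stopping test, since the iterates are constant once $\nabla f(x^i)=0$.

**Algorithm 3.1** *Fix $0<\mu_l\le\mu_u$, $0<\beta<\rho$ and $0<\gamma<1$. At iteration $i$, take $\mu_i\in[\mu_l,\mu_u]$, and take $\nu_i\ge0$ such that all eigenvalues of $H_i$ are at least $\rho$. Set $x^{i+1}=x^i+\alpha_id^i$, where $\alpha_i$ is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ satisfying*

$$f(x^i+td^i)\le f(x^i)-\beta t\|d^i\|^2. \tag{3.4}$$

Here (3.2) and the monotonicity of $\nabla g$ give $\langle v^i,d^i\rangle\le0$, so that

$$\langle\nabla f(x^i),d^i\rangle\le-\langle H_id^i,d^i\rangle\le-\rho\|d^i\|^2. \tag{3.5}$$

As $\rho>\beta$, the test (3.4) holds for all small $t>0$, and $\alpha_i$ is well defined.

**Algorithm 3.2** *Fix $\mu_u>0$ and $0<\eta_l\le\eta_u$. At iteration $i$, take $\eta_i\in[\eta_l,\eta_u]$, and take $\nu_i\ge0$ such that $H_i$ is positive definite. Set $x^{i+1}=y^i$, where $\mu_i$ minimizes over $[0,\mu_u]$ the function*

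$$\varphi_i(\mu):=f(h_i(\mu))+\eta_iD_g(x^i,h_i(\mu)).$$

We shall use only two consequences of this minimization:

$$\varphi_i(\mu_i)\le\varphi_i(0)=f(x^i),\qquad\text{and}\qquad\varphi_i'(\mu_i)\ge0\ \text{ if }\ \mu_i<\mu_u. \tag{3.6}$$

## 4 Convergence Analysis

Throughout this section, $\{x^i\}$ is generated by Algorithm 3.1 or 3.2, and *the sequences $\{x^i\}$ and $\{\nu_i\}$ are bounded*. Then $\{H_i\}$ is bounded, and the set $\Omega\subset C$ of accumulation points of $\{x^i\}$ is nonempty and compact.

Both assumptions are those of [11]. The first is stated there explicitly. The second enters in the proof of Theorem 4.1 of that paper, where bounded Hessians are understood to entail bounded $\nu_i$. It cannot be dropped: for $C=\Re$, $f(x)=g(x)=x^2/2$, $x^0=1$ and $\nu_i=2^i$, equation (3.1) gives $x^i/(1+2^{-i})\le x^{i+1}\le x^i$ for either algorithm, so the iterates stay in $[e^{-2},1]$.

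**Lemma 4.1** *The sequence $\{f(x^i)\}$ converges, and $d^i\to0$. Hence, along any subsequence on which $x^i\to\bar x$, we have $y^i\to\bar x$ and $v^i\to\nabla f(\bar x)$.*

**Proof.** By (3.4) and (3.6), the decrease $f(x^i)-f(x^{i+1})$ is at least $\beta\|x^{i+1}-x^i\|^2$ in Algorithm 3.1, and at least $\eta_lD_g(x^i,x^{i+1})$ in Algorithm 3.2. Thus the bounded sequence $\{f(x^i)\}$ converges, and $x^{i+1}-x^i\to0$. (For Algorithm 3.2, apply B5 along each convergent subsequence of $\{x^{i+1}\}$.)

Now $d^i=x^{i+1}-x^i$, except at iterations of Algorithm 3.1 with $\alpha_i<1$. At those, (3.4) fails for $t=\alpha_i/\gamma$, so the mean value theorem gives a point $\xi^i$ with

$$\|\xi^i-x^i\|\le\|x^{i+1}-x^i\|/\gamma,\qquad\langle\nabla f(\xi^i),d^i\rangle>-\beta\|d^i\|^2.$$

Subtracting (3.5), we get $(\rho-\beta)\|d^i\|\le\|\nabla f(\xi^i)-\nabla f(x^i)\|$. Since $\nabla f$ is uniformly continuous on bounded sets, $d^i\to0$. ∎

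**Theorem 4.1** *If $\bar x\in\Omega\cap C^0$, then $\nabla f(\bar x)=0$.*

**Proof.** Suppose that $\nabla f(\bar x)\ne0$, and take limits along a subsequence on which $x^i\to\bar x$. By Lemma 4.1, the left side of (3.2) tends to zero while $v^i\to\nabla f(\bar x)$. Hence $\mu_i\to0$, which is impossible in Algorithm 3.1. In Algorithm 3.2, it implies by (3.6) that $\varphi_i'(\mu_i)\ge0$ eventually. But the chain rule, (3.3) and B1 give

$$\begin{aligned}\varphi_i'(\mu_i)&=-\big\langle\nabla f(y^i)+\eta_i\nabla^2g(y^i)d^i,\ (\nabla^2g(y^i)+\mu_iH_i)^{-1}v^i\big\rangle\\ &\longrightarrow-\big\langle\nabla f(\bar x),\nabla^2g(\bar x)^{-1}\nabla f(\bar x)\big\rangle<0,\end{aligned}$$

a contradiction. ∎

We can now prove the main theorem of [11].

**Theorem 4.2** *Let Algorithm 3.1 or 3.2 generate $\{x^i\}$, with $\{x^i\}$ and $\{\nu_i\}$ bounded. In the case of Algorithm 3.1, assume that $D_g(z,\cdot)$ is quasiconvex for each $z\in C^0$. Then for each $z\in C$ there is $\bar x\in\Omega$ with*

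$$\langle\nabla f(\bar x),z-\bar x\rangle\ge0.$$

*If in addition $f$ is convex, all points of $\Omega$ are solutions of (1.1).*

**Proof.** If the first assertion fails, then, $\Omega$ being compact, some $z\in C$ satisfies

$$\max_{\bar x\in\Omega}\ \langle\nabla f(\bar x),z-\bar x\rangle<0. \tag{4.1}$$

The left side is continuous in $z$ and $C^0$ is dense in $C$, so we may take $z\in C^0$. By Lemma 4.1, the left side equals $\limsup_i\langle v^i,z-y^i\rangle$. Lemma 2.1(1) and (3.2) therefore give, for all large $i$,

$$D_g(z,y^i)-D_g(z,x^i)\le\mu_i\langle v^i,z-y^i\rangle\le0.$$

It follows that $D_g(z,x^{i+1})\le D_g(z,x^i)$ for all large $i$. Indeed, either $x^{i+1}=y^i$, or $x^{i+1}$ lies on the segment $[x^i,y^i]$ and quasiconvexity applies. So $\{D_g(z,x^i)\}$ is bounded, and $\Omega\subset C^0$ by Lemma 2.1(2). By Theorem 4.1, $\nabla f$ vanishes on $\Omega$, contradicting (4.1).

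Now let $f$ be convex. On $\Omega$ it has the constant value $\bar f=\lim_i f(x^i)$. For any $z\in C$, the point $\bar x$ just obtained gives $f(z)\ge f(\bar x)+\langle\nabla f(\bar x),z-\bar x\rangle\ge\bar f$. ∎

The argument has two by-products.

**Corollary 4.1**

1. *Theorems 4.1 and 4.2 remain true, with their other hypotheses unchanged, under the following relaxations: $f$ is only of class $C^1$; $\{H_i\}$ is any bounded sequence of symmetric positive definite matrices, with eigenvalues at least $\rho$ in Algorithm 3.1; and Algorithm 3.2 accepts any $\mu_i\in[0,\mu_u]$ satisfying (3.6).*
2. *For Algorithm 3.1 as stated in Section 3, with $\{x^i\}$ and $\{\nu_i\}$ bounded and $\rho>2\beta$, the conclusions of Theorem 4.2 hold without quasiconvexity.*

**Proof.** The first assertion lists the only properties of $f$, of $H_i$ and of the curvilinear search that were used above.

For the second, we use the standard argument for acceptance of the full Newton step (cf. [9, Section 6.3]). Since $d^i\to0$ and $\nabla^2f$ is uniformly continuous on bounded sets, Taylor's formula, the inequality $\nu_i\ge0$ and (3.5) give numbers $\varepsilon_i\to0$ with

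$$f(y^i)-f(x^i)\le\langle\nabla f(x^i),d^i\rangle+\tfrac12\langle H_id^i,d^i\rangle+\varepsilon_i\|d^i\|^2\le-(\rho/2-\varepsilon_i)\|d^i\|^2.$$

As $\rho/2>\beta$, we have $\alpha_i=1$ and $x^{i+1}=y^i$ for all large $i$. The proof of Theorem 4.2 then makes no use of quasiconvexity. ∎

Quasiconvexity is described in [11] as a serious restriction on $g$, and it excludes Example 2.3 of that paper. By Corollary 4.1, the user can avoid it by choosing $\beta<\rho/2$. We make no claim without quasiconvexity when $\beta<\rho\le2\beta$.

## 5 Concluding Remarks

We have proved both convergence theorems of [11] using only calculus and elementary convexity. Four parts of the original argument are no longer needed.

1. *The limiting search problem.* In [11], the subproblem solution is shown to be jointly continuous in $(x,\nu,\mu)$, limits of all three parameter sequences are extracted, and the search is solved at the limit. Global minimality at the iterates then gives a contradiction. Here all this is replaced by the sign of $\varphi_i'(\mu_i)$, which is why the search need not be exact.

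2. *The quantitative Armijo analysis.* The descent lemma, the uniform lower bound on $\alpha_i$ and the summability estimates give way to one application of the mean value theorem.

3. *The case distinctions.* The original proof separates interior from boundary accumulation points, and selects a subsequence on which $D_g(z,x^i)$ increases. It then reaches boundary test points by a further limit over a sequence of accumulation points. Starting from the open condition (4.1) makes these steps unnecessary.

4. *The external theorem on subdifferentials.* Interiority of the subproblem solution, for which [11] quotes such a theorem, follows directly from B6.

The other natural route is the telescoping argument for mirror descent, as in [2, 12]. It does not apply as it stands. It requires $\sum_i\mu_i=\infty$, whereas Algorithm 3.2 imposes no positive lower bound on $\mu_i$. It also requires a quantified decrease of $D_g(z,x^i)$, whereas after a damped step quasiconvexity gives only monotonicity. The proof of Theorem 4.2 above needs nothing beyond that monotonicity.
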